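\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\dnec}{\widetilde{\Box}}
\newcommand{\Ctwo}{\mathcal{C}^2}
\newcommand{\DSC}{\textup{DSC}^2}
\newcommand{\KB}{\mathcal{K}}
\newcommand{\A}{\mathfrak{A}}
\newcommand{\Rr}{\mathcal{R}}
\newcommand{\typ}{{\bullet}}
\newcommand{\atyp}{{\circ}}
\newcommand{\NEXP}{\textsc{NExpTime}}
\newcommand{\ACK}{\textsc{Ackermann}}
\newcommand{\Ack}{\mathrm{Ack}}
\newcommand{\tp}{\mathrm{tp}}

\title{Ranked Entailment for Monodic Defeasible Standpoint $\Ctwo$: A Decidability Threshold at $\omega^2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Ranked Entailment for Monodic Defeasible Standpoint $\Ctwo$}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We lift the propositional defeasible standpoint logic of Leisegang, Meyer and Varzinczak to the two-variable fragment with counting. Domains are constant, and modalities and conditionals have at most one free variable. We classify satisfiability, and hence entailment, over ranked structures whose ranks lie below a given ordinal $\lambda>0$. Satisfiability is \NEXP-complete for finite $\lambda$. It is undecidable for $\omega\le\lambda<\omega^2$, which includes the customary ranking by natural numbers. For $\lambda\ge\omega^2$, and with no bound on the ranks, it is decidable and \ACK-complete. Over finite domains it is undecidable for every infinite $\lambda$. Finally, if every conditional with a free variable stands directly under a classical or defeasible box, ranked satisfiability is \NEXP-complete, as it is without defeasibility.
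\end{abstract}

\section{Introduction}

Standpoint logics let one knowledge base record several viewpoints that disagree~\cite{GR21}. Their main intended use is the integration of ontologies, so it matters which ontology languages they can be added to, and at what cost. G\'omez \'Alvarez and Rudolph~\cite{GR25} showed that they can be added at no cost in complexity to $\Ctwo$, the two-variable fragment with counting, which contains description logics such as $\mathcal{ALCHOIQ}$. The extension is \emph{monodic}: a modality applies to formulas with at most one free variable, and thus to concepts and axioms.

Leisegang, Meyer and Varzinczak~\cite{LMV25} introduced Propositional Defeasible Standpoint Logic (PDSL). It orders the precisifications of a model by typicality, and uses this order to interpret defeasible conditionals, modalities and sharpenings. They asked whether defeasible standpoints can be added to more expressive logics, and whether stronger forms of entailment can be defined for them. Their later work~\cite{LMV26} treats the second question for a propositional fragment. As is usual in the tradition of Kraus, Lehmann and Magidor~\cite{KLM,LM}, it does so by \emph{ranking} the precisifications with natural numbers.

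The two questions meet in a basic problem: can one decide whether a defeasible standpoint ontology has a ranked model at all? We solve this problem for $\DSC$, the monodic extension of $\Ctwo$ by all the operators of PDSL. The answer depends on which ordinals may serve as ranks, a choice that is immaterial for propositional formulas once infinitely many ranks are available.

\begin{center}
\begin{tabular}{l@{\qquad}l}
\hline
Ranks below $\lambda$ & Satisfiability in $\DSC$\\
\hline
$0<\lambda<\omega$ & \NEXP-complete\\
$\omega\le\lambda<\omega^2$ & undecidable\\
$\lambda\ge\omega^2$, or no bound & decidable, \ACK-complete\\
\hline
\end{tabular}
\end{center}

Natural-number ranks therefore admit no decision procedure. Arbitrary ordinal ranks, as in Spohn's original proposal~\cite{Spohn}, do admit one, though not a primitive recursive one. We also give a fragment that contains PDSL and monodic standpoint $\Ctwo$ and remains \NEXP-complete for every $\lambda$.

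\begin{example}\label{ex:intro}
Suppose that radiologists and pathologists share an ontology. That radiologists usually assign a single site to each nodule is expressed by
$\dnec_{\mathsf{Rad}}\forall x(\mathsf{Nodule}(x)\to\exists^{=1}y\,\mathsf{site}(x,y))$.
The sentence $\forall x\,\Box_*(\mathsf{Nodule}(x)\leadsto\mathsf{Benign}(x))$ says that each object is benign in the most typical precisifications in which it is a nodule. Both sentences belong to the \NEXP\ fragment. We may instead wish to allow exceptions to this default, but to limit their number. The sentence
$\Box_{\mathsf{Path}}\exists^{\le1}x\,\neg(\mathsf{Nodule}(x)\leadsto\mathsf{Benign}(x))$
allows at most one in each precisification of the pathologists. It lies outside that fragment, and is covered by our general decision procedure.
\end{example}

Section~\ref{sec:prelim} fixes notation and recalls the results that we use. Section~\ref{sec:logic} defines $\DSC$ and its ranked semantics. Section~\ref{sec:sat} describes the decision procedure and states the main theorems, and Section~\ref{sec:frag} treats the cheaper fragments. We discuss related work in Section~\ref{sec:related} and conclude in Section~\ref{sec:concl}. Full proofs are in the appendix.

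\section{Preliminaries}\label{sec:prelim}

The logic $\Ctwo$ is first-order logic with equality, the two variables $x,y$, predicates of arity at most two, and quantifiers $\exists^{\ge k}$ with $k$ in binary. Its satisfiability problem is \NEXP-complete~\cite{PH}. From a constant-free sentence $\psi$ one can compute in exponential time a \emph{normal form}
\[\forall x\forall y\,\beta\ \wedge\ \textstyle\bigwedge_{h=1}^k\forall x\exists^{=1}y\,E_h(x,y),\]
with $\beta$ quantifier-free and each $E_h$ a predicate, such that the models of $\psi$ are the reducts of the models of the normal form~\cite{GOR}.

Given a finite set of standpoints $s$, \emph{standpoint expressions} are formed by $e::=*\mid s\mid -e\mid e\cap e$. Monodic standpoint $\Ctwo$ adds formulas $\Box_e\phi$ in which $\phi$ has at most one free variable. It is the classical part of the logic defined below, and its satisfiability problem is also \NEXP-complete~\cite{GR25,AHKMW}.

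Put $F_0(x)=x+1$ and $F_{k+1}(x)=F_k^{x+1}(x)$, where the exponent denotes iteration, and let $\Ack(k)=F_k(k)$. Every primitive recursive function is bounded on positive arguments by some $F_k$. The class \ACK\ consists of the problems decidable in time $\Ack(p(n))$ for some primitive recursive $p$. Completeness for it refers to primitive recursive many-one reductions~\cite{Schmitz}. The symbol $\infty$ stands above all ordinals and is the minimum of the empty set.

\section{Monodic Defeasible Standpoint $\Ctwo$ ($\DSC$)}\label{sec:logic}

We keep the operators and truth conditions of PDSL, writing $\dnec$ for the defeasible necessity of Britz and Varzinczak~\cite{BV}.

\begin{definition}
The formulas of $\DSC$ are given by
\[\phi::=\top\mid\mathit{at}\mid e\mid e\lesssim d\mid\neg\phi\mid\phi\wedge\phi\mid\exists^{\ge k}x\,\phi\mid\exists^{\ge k}y\,\phi\mid\Box_e\phi\mid\dnec_e\phi\mid\phi\leadsto\phi,\]
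where $\mathit{at}$ is an atom of $\Ctwo$, possibly with constants, and $e,d$ are standpoint expressions. A formula of one of the last three forms must have at most one free variable.
\end{definition}

The formula $e$ says that the current precisification belongs to $e$. It lets us write the situated conditionals of~\cite{LMV26} as $(e\wedge\phi)\leadsto\psi$, and our lower bounds do not use it.

\begin{definition}
A \textbf{preferential structure} is a tuple $M=(\Delta,\Pi,\sigma,\gamma,\prec)$ where:
\begin{itemize}
\item $\Delta$ is a non-empty domain and $\Pi$ is a non-empty set of precisifications;
\item $\sigma$ maps each standpoint to a non-empty subset of $\Pi$, and extends to expressions by $\sigma(*)=\Pi$, complement and intersection;
\item $\gamma$ maps each precisification to a first-order structure with domain $\Delta$, and all these structures agree on the constants;
\item $\prec$ is a well-founded strict partial order on $\Pi$.
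\end{itemize}
For an ordinal $\lambda$, we call $M$ \textbf{$\lambda$-ranked} if there is a map $\rho:\Pi\to\lambda$ such that $\pi\prec\pi'$ iff $\rho(\pi)<\rho(\pi')$. It is \textbf{ranked} if it is $\lambda$-ranked for some $\lambda$.
\end{definition}

The ranked structures are exactly the preferential structures whose order is modular.

\begin{definition}
Fix $M$ and a variable assignment, and let $[\![\phi]\!]$ be the set of precisifications that satisfy $\phi$ under it. Atoms, Boolean connectives and quantifiers are evaluated at $\pi$ as usual in $\gamma(\pi)$. Moreover:
\begin{itemize}
\item $\pi\Vdash e$ iff $\pi\in\sigma(e)$, and $\pi\Vdash e\lesssim d$ iff $\min_\prec\sigma(e)\subseteq\sigma(d)$;
\item $\pi\Vdash\Box_e\phi$ iff $\sigma(e)\subseteq[\![\phi]\!]$, and $\pi\Vdash\dnec_e\phi$ iff $\min_\prec\sigma(e)\subseteq[\![\phi]\!]$;
\item $\pi\Vdash\phi\leadsto\psi$ iff $\pi\notin\min_\prec[\![\phi]\!]$ or $\pi\in[\![\psi]\!]$.
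\end{itemize}
$M$ is a \textbf{model} of a sentence if the sentence holds at all its precisifications. A sentence is \textbf{$\lambda$-satisfiable} if it has a $\lambda$-ranked model.
\end{definition}

We use three abbreviations:
\[\Diamond_*\phi:=\neg\Box_*\neg\phi,\qquad \typ\phi:=\neg(\phi\leadsto\bot),\qquad \atyp\phi:=\phi\wedge\neg\typ\phi .\]
The second is the typicality operator of Booth et al.~\cite{BMV}. In a ranked structure, let $r_\phi(u)$ be the least rank of a precisification at which $\phi$ holds of $u\in\Delta$. Where $\phi$ holds of $u$, the formula $\typ\phi$ says that the current rank equals $r_\phi(u)$, and $\atyp\phi$ says that it is greater.

\begin{example}
Consider $\exists x\,\Diamond_*A(x)\wedge\forall x\bigl(A(x)\to\Diamond_*(\atyp A(x)\wedge\exists y\,\typ A(y))\bigr)$. In any ranked model, the ordinals $r_A(u)$ form a non-empty set with no greatest member. Adding $\Diamond_*\forall x(\Diamond_*A(x)\to\atyp A(x))$ demands a rank above all of them. The resulting sentence is $(\omega+1)$-satisfiable but not $\omega$-satisfiable.
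\end{example}

\section{Satisfiability Checking and Ranked Entailment}\label{sec:sat}

A finite set $\KB$ of sentences \emph{entails} $\alpha$ over a class of structures if every model of $\KB$ in the class is a model of $\alpha$. This holds iff $\bigwedge\KB\wedge\Diamond_*\neg\alpha$ has no model in the class. Conversely, a sentence has no model iff it entails $\bot$. We may therefore concentrate on satisfiability.

Fix a sentence $\alpha$. We first simplify it in polynomial time, without changing the domains and orders of its models. Each standpoint $s$ becomes a nullary predicate, and we add the conjunct $\Diamond_*s$. As in~\cite{GR25}, each constant $c$ is replaced by a unary predicate $N_c$, and we add $\exists xN_c(x)\wedge\exists^{\le1}x\,\Diamond_*N_c(x)$. We then express all operators through $\Diamond_*$ and $\typ$:
\begin{align*}
\Box_e\phi&\equiv\neg\Diamond_*(e\wedge\neg\phi), & \dnec_e\phi&\equiv\neg\Diamond_*(\typ e\wedge\neg\phi),\\
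e\lesssim d&\equiv\neg\Diamond_*(\typ e\wedge\neg d), & \phi\leadsto\psi&\equiv\typ\phi\to\psi .
\end{align*}

Let $\phi_1=\top$, and let $\phi_2,\dots,\phi_n$ be the arguments of $\Diamond_*$ and $\typ$, with variables exchanged if necessary so that only $x$ is free. Take fresh unary predicates $R_i,T_i,U_i$, which stand for $\Diamond_*\phi_i$, $\typ\phi_i$ and $\atyp\phi_i$. Obtain $\phi^\flat$ from $\phi$ by replacing each outermost $\Diamond_*\phi_i$ by $R_i$ and each outermost $\typ\phi_i$ by $T_i$, applied to the free variable. If $\phi_i$ is closed, use $\exists xR_i(x)$ and $\exists xT_i(x)$. This yields the $\Ctwo$ sentence
\[\chi:=\alpha^\flat\wedge\textstyle\bigwedge_{i=1}^n\forall x\bigl(\phi_i^\flat\leftrightarrow T_i(x)\vee U_i(x)\bigr).\]

\begin{definition}
A \textbf{timing} on a non-empty set $\Delta$ consists of maps $r_1,\dots,r_n$ from $\Delta$ to the ordinals and $\infty$, where $r_1$ never takes the value $\infty$. The ordinals in their ranges are its \textbf{levels}. A model $\A$ of $\chi$ with domain $\Delta$ \textbf{fits} at $\xi$ if, for all $u$ and $i$,
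\[u\in R_i^\A\iff r_i(u)<\infty,\qquad u\in T_i^\A\implies r_i(u)=\xi,\qquad u\in U_i^\A\implies r_i(u)<\xi .\]
A level $\xi$ is \textbf{valid} if, whenever $r_i(u)=\xi$, some $\A$ that fits at $\xi$ has $u\in T_i^\A$. The timing is valid if all its levels are.
\end{definition}

\begin{proposition}\label{prop:timing}
The sentence $\alpha$ has a $\lambda$-ranked model with domain $\Delta$ iff there is a valid timing on $\Delta$ whose levels are below $\lambda$.
\end{proposition}

It helps to read ranks as moments of time. If $h$ distinct ordinals occur among $r_1(u),\dots,r_n(u)$, we say that $u$ has \emph{events} $1,\dots,h$, and that event $j$ occurs at the $j$-th of these ordinals. The \emph{sort} of $u$ is the partial map $\tau$ from $\{1,\dots,n\}$ onto $\{1,\dots,h\}$ that sends $i$ to the event occurring at $r_i(u)$. There are at most $(n+1)^n$ sorts. Event $j$ of an element of sort $\tau$ has \emph{kind} $(\tau,j)$. The \emph{support} of a level, or of a set of levels, is the set of kinds of the events occurring there.

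A timing can have infinitely many levels. Our certificates retain finitely many of them, and forget the order of the events in between.

\begin{definition}
A \textbf{sketch} with $m$ anchors has \textbf{places} $0,\dots,2m$. The odd places are its \textbf{anchors} and the even places its \textbf{gaps}. It assigns a sort to each element of a countable non-empty set, and a place to each event. The places of the successive events of an element are non-decreasing, and no two of these events share an anchor. The \textbf{profile} of an element is its sort together with the places of its events.
\end{definition}

Supports of places and validity of anchors are defined as for levels, with $r_i(u)$ read as the place of event $\tau(i)$ of $u$, or as $\infty$ if $\tau(i)$ is undefined.

\begin{definition}\label{def:good}
A sketch is \textbf{good} if all its anchors are valid and the following holds for every gap $g$ and every kind $(\tau,j)$ in its support. There are $a\le j$ and anchors $b_a<b_{a+1}<\dots<b_j<g$ such that:
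\begin{enumerate}
\item for $a\le l\le j$, the support of $b_l$ contains $(\tau,l)$ and is included in that of $g$;
\item infinitely many elements of sort $\tau$ have events $a,\dots,j$ in $g$ and all earlier events before $b_a$.
\end{enumerate}
\end{definition}

These conditions allow each gap to be filled with $\omega$ levels, each of which repeats an earlier anchor on new elements.

\begin{proposition}\label{prop:sketch}
There is an elementary function $p$ such that the following are equivalent: (i) $\alpha$ has a ranked model; (ii) there is a good sketch with at most $\Ack(p(|\alpha|))$ anchors; (iii) $\alpha$ is $\omega^2$-satisfiable.
\end{proposition}

The algorithm tries every number of anchors up to this bound. It guesses which profiles are realised, and which of them must be realised infinitely often. It then checks the two conditions of Definition~\ref{def:good} directly, and checks the validity of the anchors with one satisfiability test in $\Ctwo$. Together with the lower bounds, this gives our main results.

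\begin{theorem}[Classification]\label{thm:main}
Let $\lambda>0$ be a fixed ordinal. Then $\lambda$-satisfiability in $\DSC$ is:
\begin{enumerate}
\item \NEXP-complete if $\lambda<\omega$;
\item undecidable if $\omega\le\lambda<\omega^2$;
\item decidable and \ACK-complete if $\lambda\ge\omega^2$. In this case it coincides with satisfiability over all ranked structures.
\end{enumerate}
\end{theorem}

\begin{theorem}[Finite Domains]\label{thm:finite}
It is undecidable whether a sentence of $\DSC$ has a ranked model with finite domain. The same holds for $\lambda$-ranked models, for each infinite $\lambda$.
\end{theorem}

The obstacle to the lower bounds is that a precisification can assert that an event occurs now, or has occurred, but cannot directly test that it has not yet occurred. Adjacent ranks thus communicate only through inequalities. We let successive ranks, read downwards, choose numbers $z_0=1,z_1,z_2,\dots$ subject to $z_1+\dots+z_k\le4z_{k-1}-2$. The choice $z_k=2^k$ makes every inequality tight, and any slack, once introduced, persists. One test at the lowest rank therefore makes all the inequalities exact, and small perturbations of them carry the counters of a machine. A limit ordinal breaks this chain. Limit ordinals can be excluded over a stretch of Ackermannian length, which gives the lower bound in part~3.

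Theorem~\ref{thm:main} also constrains non-monotonic reasoning. Rational and lexicographic closure derive $\bot$ only from knowledge bases that have no ranked model. With natural-number ranks, no decidable entailment for the full language can detect inconsistency in this way.

\begin{corollary}
Consider any relation between finite sets of $\DSC$ sentences and $\DSC$ sentences that relates $\KB$ to $\bot$ exactly when $\KB$ has no $\omega$-ranked model. This relation is undecidable.
\end{corollary}

\section{Complexity-Neutral Fragments}\label{sec:frag}

The lower bounds rely on a precisification comparing its own rank with the ranks attached to many individuals. A conditional that stands under a box cannot do this.

\begin{definition}
A sentence is \textbf{boxed} if every occurrence of a conditional with a free variable is the immediate argument of some $\Box_e$ or $\dnec_e$.
\end{definition}

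Boxed sentences allow arbitrary nesting and negation, and they put no restriction on closed conditionals, defeasible modalities or sharpenings.

\begin{theorem}\label{thm:boxed}
If a boxed sentence has a ranked model, then it has one with the same domain and at most exponentially many ranks. Satisfiability of boxed sentences is \NEXP-complete over ranked structures, and over $\lambda$-ranked structures for each $\lambda>0$.
\end{theorem}

Without conditionals, the same complexity is obtained for the partial orders of~\cite{LMV25}.

\begin{proposition}\label{prop:partial}
For sentences without $\leadsto$, satisfiability over all preferential structures reduces in polynomial time to monodic standpoint $\Ctwo$, and is \NEXP-complete.
\end{proposition}

The reduction borrows from~\cite{LMV25} a fresh symbol $\tilde e$ for $\min_\prec\sigma(e)$, and adds axioms governing these symbols. Some axioms are needed: $\Box_sp\wedge\neg\dnec_sp$ has no model, whereas $\Box_sp\wedge\neg\Box_{\tilde s}p$ has one.

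\section{Related Work}\label{sec:related}

The closest work is that of Leisegang, Meyer and Varzinczak~\cite{LMV25,LMV26}, whose operators and truth conditions we use. A different approach attaches a ranking to each precisification~\cite{LMR26}. All of these logics are propositional. Preferential description logics such as that of Giordano et al.~\cite{GGOP} order the objects of one interpretation, whereas we order interpretations.

On the classical side, G\'omez \'Alvarez and Rudolph~\cite{GR25} and Artale et al.~\cite{AHKMW} determined the complexity of monodic S5 over $\Ctwo$. Our proof of Theorem~\ref{thm:boxed} adapts the closure under permutations from~\cite{GR25}. Hampson and Kurucz~\cite{HK} proved one-variable temporal logics with counting undecidable on constant domains, both over the natural numbers and over arbitrary linear orders. Their reductions use a modality for the order itself, which $\DSC$ does not provide.

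The formula $\Box_*(\phi\leadsto\psi)$ is the subjective conditional of Friedman, Halpern and Koller~\cite{FHK}. They showed that semantics which agree on propositional conditionals can differ on first-order ones. Theorem~\ref{thm:main} exhibits a difference of this sort in decidability, and Theorem~\ref{thm:boxed} covers the monodic $\Ctwo$ fragment of their language over rankings, with rigid constants.

Several tools are adapted from elsewhere. Lemma~\ref{lem:pump} uses the kings and stars familiar from the study of $\Ctwo$~\cite{GOR,PH}, and is closely related to known descriptions of the cardinalities in its models~\cite{BKT}. The length bound in Lemma~\ref{lem:short} is a standard argument about controlled descending sequences~\cite{FFSS}. Proposition~\ref{prop:partial} follows the known idea of building a preferential model from linearly arranged components~\cite{LM,FH}.

\section{Conclusion}\label{sec:concl}

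All the operators of PDSL can be added monodically to $\Ctwo$ with decidable ranked entailment, provided that arbitrary ordinals are admitted as ranks. Among infinite bounds on the ranks, $\omega^2$ is the least that gives decidability. The full logic is \ACK-complete, while its boxed fragment is no harder than $\Ctwo$.

The boxed fragment is thus a natural setting in which to define rational closure for standpoint ontologies, which we have not attempted. We have also not treated conditionals over arbitrary partial orders, rankings that are smooth but not well-founded, or tractability for lightweight description logics.

\appendix
\section{Appendix}

\subsection{Proofs for Section~\ref{sec:sat}}

\noindent\textbf{Proposition~\ref{prop:timing}.} \emph{$\alpha$ has a $\lambda$-ranked model with domain $\Delta$ iff there is a valid timing on $\Delta$ with levels below $\lambda$.}

\begin{proof}
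Given a model, put $r_i=r_{\phi_i}$. At each precisification $\pi$, interpret $R_i,T_i,U_i$ as $\Diamond_*\phi_i$, $\typ\phi_i$, $\atyp\phi_i$. The resulting structure satisfies $\chi$ and fits at $\rho(\pi)$. A precisification of least rank satisfying $\phi_i(u)$ supplies the witness that validity requires.

Conversely, given a valid timing, take as precisifications all pairs $(\xi,\A)$ such that $\xi$ is a level and $\A$ fits at $\xi$. Give such a pair the rank $\xi$. There is at least one pair, since $r_1(u)<\infty$. If $u\in T_i^\A\cup U_i^\A$, then $r_i(u)\le\xi$. If $r_i(u)<\infty$, then validity gives such a pair with $\xi=r_i(u)$. So $r_i(u)$ is the least rank at which $\phi_i^\flat$ holds of $u$. It follows that $\Diamond_*\phi_i^\flat$ is equivalent to $R_i(x)$ and that $\typ\phi_i^\flat$ is equivalent to $T_i(x)$. By induction, every subformula $\phi$ of $\alpha$ is equivalent to $\phi^\flat$. Hence $\alpha$ holds everywhere. \qed
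\end{proof}

\noindent\textbf{From Sketches to Models:}

\smallskip\noindent
Suppose that two elements have events of the same kind at a level or anchor. Exchanging them turns a structure that fits there into another that fits there. So validity needs to be checked for only one element of each kind in the support. We call this the \emph{exchange property}.

\begin{lemma}[Replay]\label{lem:replay}
Let $\xi<\eta$ be levels of a timing with the same support. Suppose that each kind has at least as many events at $\eta$ as at $\xi$. If $\xi$ is valid, then so is $\eta$.
\end{lemma}

\begin{proof}
Choose an injection $g$ that sends each element with an event at $\xi$ to an element with an event of the same kind at $\eta$. Suppose that event $j$ of $u$ is at $\xi$, and that $g(u)$ also has an event at $\xi$. The latter event has a number below $j$, since event $j$ of $g(u)$ is at $\eta$. Thus $g$ has no cycles, and it splits into finite maximal chains $u_0\mapsto u_1\mapsto\dots\mapsto u_l$. The events of $u_0,\dots,u_{l-1}$ at $\xi$ have numbers $j_0>\dots>j_{l-1}$. Put $g(u_l)=u_0$ for each chain, and let $g$ fix all other elements. Now $g$ is a permutation that preserves sorts.

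If event $j$ of $u$ is at $\xi$, then event $j$ of $g(u)$ is at $\eta$. We claim that if event $j$ of $u$ is before $\xi$, then event $j$ of $g(u)$ is before $\eta$. This is clear for fixed elements. For $u=u_t$ with $t<l$ it follows from $j<j_t$. For $u=u_l$ we have $j<j_{l-1}\le j_0$, so event $j$ of $u_0$ is before $\xi$.

Consequently $g$ carries structures that fit at $\xi$ to structures that fit at $\eta$. As the supports agree, the exchange property shows that $\eta$ is valid. \qed
\end{proof}

\begin{lemma}\label{lem:fill}
If there is a good sketch, then there is a valid timing with levels below $\omega^2$.
\end{lemma}

\begin{proof}
For each gap $g$ and each kind $\kappa=(\tau,j)$ in its support, fix $a$, the anchors $b_a,\dots,b_j$, and an infinite set $X_{g,\kappa}$ of elements as in Definition~\ref{def:good}. Call $b_j$ the \emph{template} of $(g,\kappa)$. By passing to infinite subsets, make the sets $X_{g,\kappa}$ pairwise disjoint for each fixed $g$.

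First, for each $u\in X_{g,\kappa}$, move its events $a,\dots,j-1$ to $b_a,\dots,b_{j-1}$, leaving event $j$ in $g$. No event is moved twice, and events move only to earlier places. Event $a-1$, if it exists, was already before $b_a$. Hence the result is a sketch. No support changes, every event at an anchor stays there, and every event before an anchor stays before it. So structures that fitted at an anchor still fit, and by the exchange property all anchors remain valid. For each $u\in X_{g,\kappa}$, the event of kind $\kappa$ is now its first event in $g$.

Next, replace each gap $g$ with non-empty support $\Sigma$ by new places $g_0<g_1<\cdots$ of order type $\omega$. List $\Sigma$ cyclically as $\kappa_0,\kappa_1,\dots$, and let $\Sigma_k$ be the support of the template of $(g,\kappa_k)$. Then $\kappa_k\in\Sigma_k\subseteq\Sigma$. Split $X_{g,\kappa}$ into infinite parts, one for each $k$ with $\kappa\in\Sigma_k$, and put the events of kind $\kappa$ of that part at $g_k$. Treat the remaining events in $g$ in their order along each element. Put each at the first $g_k$ that follows the element's previous event, if any, and has the required kind in $\Sigma_k$. This is possible because each kind in $\Sigma$ lies in infinitely many $\Sigma_k$.

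The anchors and the new places have order type below $\omega^2$, so they define a timing. The comparison of an event with an anchor is unchanged, so the anchors are still valid. The level $g_k$ has support $\Sigma_k$, and has infinitely many events of each kind in $\Sigma_k$. The domain is countable, so Lemma~\ref{lem:replay} applies to the template and $g_k$, and $g_k$ is valid. \qed
\end{proof}

\noindent\textbf{From Models to Sketches:}

\begin{lemma}[Pumping]\label{lem:pump}
There is an elementary function $f$ with the following property. If $\A$ is a countable model of a constant-free $\Ctwo$ sentence $\psi$, then $\psi$ has a countable model in which every unary predicate that has at least $f(|\psi|)$ elements in $\A$ is infinite.
\end{lemma}

\begin{proof}
We may assume that $\psi$ is in normal form, with functions $E_1,\dots,E_k$. By 1-types and 2-types we mean the atomic types of elements and of pairs of distinct elements. Say that $u$ \emph{points to} $v\ne u$ if some $E_h(u,v)$ holds. A 2-type is \emph{mutual} if both elements point to each other, and \emph{silent} if neither points to the other.

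Let $z=2k+2$. By adding unary predicates, arrange that every realised 1-type is realised either once, by a \emph{king}, or at least $z$ times. Any two non-king 1-types, equal or not, are joined by a silent 2-type realised in $\A$. Indeed, $z$ elements of each give at least $z(z-1)$ ordered pairs of distinct elements, and at most $2kz$ of these pairs are not silent. The \emph{court} consists of the kings and the elements they point to. Let $c$ be its size.

The \emph{star} of $u$ is its 1-type together with the set of types $\tp(u,v)$ such that $u$ points to $v$. Distinct such $v$ give distinct types, since the $E_h$ are functions. Let $s$ be the number of possible stars, and let $\mathcal S_j$ be the set of stars with at least $(c+1)s^j$ realisations. These sets decrease, so $\mathcal S_j=\mathcal S_{j+1}$ for some $j\le s$. Call this set $\mathcal S$.

Suppose that a star in $\mathcal S$ contains a mutual type $\mu$. Its realisations have pairwise distinct $\mu$-partners. So at least $(c+1)s^{j+1}$ elements have the converse type $\mu^{-1}$ in their stars, and some star in $\mathcal S$ contains $\mu^{-1}$. Also, each star in $\mathcal S$ is realised by a \emph{prototype} outside the court.

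We keep $\A$ and add a countable forest of new elements, beginning with infinitely many roots for each star in $\mathcal S$. A new element $w$ whose star has prototype $u$ receives the 1-type of $u$ and is connected as follows.
\begin{itemize}
\item For each mutual $\mu$ in its star, other than the type that already joins $w$ to its parent, add a child $w'$ with $\tp(w,w')=\mu$. Give $w'$ a star in $\mathcal S$ containing $\mu^{-1}$.
\item If $v$ is a king, or if $u$ points to $v$ and $\tp(u,v)$ is not mutual, put $\tp(w,v)=\tp(u,v)$. In both cases $v$ does not point to $u$.
\end{itemize}
All remaining pairs involving a new element have non-king 1-types, and receive silent types realised in $\A$.

Every type in the new structure occurs in $\A$, so $\forall x\forall y\,\beta$ holds. Old elements keep their stars and new elements have their assigned stars, so each $E_h$ is a function. A predicate with at least $(c+1)s^{s+1}$ elements in $\A$ occurs positively in a star of $\mathcal S$, and has become infinite. Both $c$ and $s$ are elementarily bounded in $|\psi|$. \qed
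\end{proof}

For a set $\Rr$ of profiles over $m$ anchors, we define a $\Ctwo$ sentence $\psi_\Rr$. It has a unary predicate for each profile in $\Rr$, and says that these predicates are non-empty and partition the domain. It has a separate copy of the signature of $\chi$ for each anchor $b$, sort $\tau$ and index $i$ such that some profile in $\Rr$ has sort $\tau$ and places event $\tau(i)$ at $b$. For this copy it asserts $\chi$, the conditions for fitting at $b$, and that some element of sort $\tau$ is in $T_i$. The conditions for fitting are Boolean conditions on unary predicates.

By the exchange property, the countable models of $\psi_\Rr$ describe exactly the sketches that have valid anchors and whose set of realised profiles is $\Rr$. Both $|\Rr|$ and $|\psi_\Rr|$ are elementarily bounded in $|\chi|+m$. Fix an elementary function $H$ such that always
\[H(|\chi|+m)\ \ge\ |\Rr|\cdot f(|\psi_\Rr|).\]

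\begin{lemma}\label{lem:short}
If there is a valid timing on a countable set, then there is a good sketch with at most $\Ack(p(|\alpha|))$ anchors, where $p$ is a fixed elementary function.
\end{lemma}

\begin{proof}
Fix the timing. Any choice of $m$ levels as anchors induces a sketch with valid anchors. We identify its gaps with the possibly empty intervals of levels before, between and after the anchors. Call $x=|\chi|+m$ the \emph{size} of the choice.

A \emph{pattern} is a triple $(\tau,a,j)$ with $a\le j$. An element \emph{realises} it in an interval if the element has sort $\tau$ and its events $a,\dots,j$ lie in the interval. The \emph{content} of an interval is the set of patterns realised there. Content determines support, and can only shrink on passing to a subinterval. We call a gap $G$:
\begin{itemize}
\item \emph{rich} if each pattern in its content is realised in $G$ by at least $H(x)$ elements;
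\item \emph{prepared} if it is empty, or if there is an interval $I$ with the same content as $G$ that splits into consecutive intervals $B_1<\dots<B_n<G$, where the supports of the anchors in each $B_l$ together cover the support of $G$.
\end{itemize}

\emph{Step 1: rich and prepared gaps suffice.} Suppose that all gaps are rich and prepared. Let $(\tau,j)$ be in the support of $G$, and take the least $a$ such that $(\tau,a,j)$ is in its content. For $a\le l\le j$, choose an anchor $b_l\in B_l$ whose support contains $(\tau,l)$. Since $I$ and $G$ have the same support, condition~1 of Definition~\ref{def:good} holds.

Let $u$ realise $(\tau,a,j)$ in $G$. If $a>1$, then event $a-1$ of $u$ is not in $I$, for otherwise $(\tau,a-1,j)$ would be in the content of $I$ and hence of $G$. So that event is before $b_a$. Thus at least $H(x)$ elements are as in condition~2. Let $\Rr$ be the set of realised profiles. At least $f(|\psi_\Rr|)$ of these elements share a profile. One application of Lemma~\ref{lem:pump} to $\psi_\Rr$ makes all these profiles infinite, for all gaps and kinds at once. The new sketch has valid anchors and realises the same profiles, so it is good.

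\emph{Step 2: splitting a gap.} The \emph{weight} of a gap is twice the size of its content, plus one if it is not prepared. It is less than $W=2n^2(n+1)^n+2$. Start with no anchors. While some gap $G$ is not both rich and prepared, apply one of the following splits.

If $G$ is not rich, take a pattern $(\tau,a,j)$ in its content with fewer than $H(x)$ realisations. For each of them, make the level of event $a$ an anchor. None of the new gaps has this pattern in its content.

If $G$ is not prepared, let $\Sigma$ be its support and put $G_0=G$. For $l=1,\dots,n$, and as long as $G_{l-1}$ has support $\Sigma$, proceed as follows. For each $\kappa\in\Sigma$, make the least level of $G_{l-1}$ with an event of kind $\kappa$ an anchor. Let $B_l$ be the initial part of $G_{l-1}$ that ends with the last of these anchors, and let $G_l$ be the rest. The new gaps inside $B_l$ miss a kind that first occurs at that last anchor. The final remainder either has smaller content than $G$, or is prepared, with $I=G$.

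In both cases at least one anchor is added, and every new gap has smaller weight than $G$. The other gaps keep their content and, if prepared, remain prepared. So their weights do not increase.

\emph{Step 3: the number of anchors.} A split increases the size by an elementary amount. Hence there is a constant $c$, independent of $\alpha$, such that one split takes size $x$ to size at most $F_c(x)$. We claim that any sequence of splits of gaps of weight less than $w$ takes size $x$ to size at most $F_{c+2w}(x)$.

For $w=0$ there are no such splits. Assume the claim for $w$, put $k=c+2w$, and consider a sequence of splits of gaps of weight at most $w$. Every gap created has weight less than $w$. So a split at weight $w$ uses up one of the original gaps, of which there are at most $x$. These splits separate at most $x+1$ sequences to which the claim applies. The final size is therefore at most
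\[F_k^{2x+1}(x)\ \le\ F_{k+1}(F_{k+1}(x))\ \le\ F_{k+2}(x).\]
This proves the claim. The process thus stops, with size at most $F_{c+2W}(|\chi|)\le\Ack(c+2W+|\chi|)$, and Step~1 applies. \qed
\end{proof}

\noindent\textbf{Upper Bounds:}

\begin{proof}[of Proposition~\ref{prop:sketch}]
View a ranked model as a two-sorted first-order structure. A countable elementary substructure is again a ranked model. So (i) implies (ii) by Proposition~\ref{prop:timing} and Lemma~\ref{lem:short}. Next, (ii) implies (iii) by Lemma~\ref{lem:fill} and Proposition~\ref{prop:timing}. Trivially (iii) implies (i). \qed
\end{proof}

\begin{proof}[of the upper bound in Theorem~\ref{thm:main}(3)]
By Proposition~\ref{prop:sketch}, all $\lambda\ge\omega^2$ give the same satisfiable sentences as the class of all ranked structures. Enumerate all $m\le\Ack(p(|\alpha|))$ and all sets of profiles $\Rr_\infty\subseteq\Rr$ over $m$ anchors. Check conditions 1 and~2 of Definition~\ref{def:good}, computing supports from $\Rr$ and requiring a witnessing profile in $\Rr_\infty$ for condition~2. Then test whether $\psi_\Rr$ has a model in which each predicate from $\Rr_\infty$ is infinite. This is a $\Ctwo$ satisfiability test, since we can require each of these predicates to carry an injective, non-surjective function. The total time is elementary in $\Ack(p(|\alpha|))$, so the problem is in \ACK. \qed
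\end{proof}

The next lemma proves Theorem~\ref{thm:main}(1). Hardness is inherited from $\Ctwo$.

\begin{lemma}\label{lem:binary}
Given $\alpha$ and a positive integer $k$ in binary, $k$-satisfiability of $\alpha$ is in \NEXP.
\end{lemma}

\begin{proof}
Encode a number $\xi<k$ in binary by fresh nullary predicates, and numbers $r_i(x)<k$ by fresh unary predicates. Make these unary predicates and the $R_i$ rigid, using axioms $\forall x(\Diamond_*P(x)\to P(x))$. Assert $\chi$ and $\forall xR_1(x)$, and for every $i$ the universal closures of
\[T_i(x)\to R_i(x)\wedge r_i(x)=\xi,\quad U_i(x)\to R_i(x)\wedge r_i(x)<\xi,\quad R_i(x)\to\Diamond_*T_i(x).\]
This is a sentence of monodic standpoint $\Ctwo$ of polynomial size. A model yields a valid timing with levels below $k$, on reading $r_i(u)$ as $\infty$ outside $R_i$. Conversely, the fitting structures of such a timing form a model. Now apply Proposition~\ref{prop:timing}. \qed
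\end{proof}

\noindent\textbf{Simulating Counter Machines:}

\smallskip\noindent
A \emph{machine} with $J$ counters consists of sets of \emph{moves} $D_{\rm acc}\subseteq D\subseteq\{-1,0,1\}^J$ and a set $\mathit{Conf}\subseteq\mathbb N^J$, given by a Boolean combination of conditions saying that a counter is $0$ or is $1$. An \emph{accepting run} is a sequence $\delta_1,\dots,\delta_t$ in $D$, with $t\ge1$ and $\delta_t\in D_{\rm acc}$, such that $\delta_1+\dots+\delta_k\in\mathit{Conf}$ for $1\le k\le t$.

A Minsky machine~\cite{Minsky} started on empty counters takes this form with constant-factor slowdown. Insert intermediate states so that no transition is a loop and each successful zero test passes through a state of its own. Add a counter for each state. Let $\mathit{Conf}$ say that one state counter is $1$ and the others are $0$, and that in a zero-test state the tested counter is $0$. Use one move to set the initial state, and one move for each transition. The accepting moves are those that enter the accepting state.

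Fix a machine. Let $\iota$ range over $\{-J,\dots,J\}$. For a vector $c$ and $1\le j\le J$, write $c[j]$ for its $j$-th entry, and put $c[-j]=-c[j]$ and $c[0]=0$. We use a nullary predicate $S$ and unary predicates $P$, $Q$, $Z$, $C_j$ and $W_\iota$. Put
\[O_\iota(x):=W_\iota(x)\wedge\typ P(x),\qquad V_\iota(x):=W_\iota(x)\wedge\neg\atyp Q(x).\]
At a given precisification, write $|\phi|$ for the number of elements satisfying $\phi$, and put $z=|Z|$ and $c=(|C_1|,\dots,|C_J|)$. Consider the conditions
\begin{align*}
\mathit{Out}:&\quad c\in\mathit{Conf},\quad c[j]\le z\ \text{ for all }j\ge1,\quad |V_\iota|=4z-2+c[\iota]\ \text{ for all }\iota;\\
\mathit{In}_\delta:&\quad z\ge1,\quad |O_\iota|=z+\delta[\iota]\ \text{ for all }\iota.
\end{align*}
Negative terms are understood to be moved to the other side, so that the equations make sense for infinite cardinals.

These conditions can be expressed with two variables and auxiliary predicates. Using repeated summands and a singleton predicate for the constant $1$, each equation becomes two inequalities of the form $\sum_a|Y_a|\le\sum_b|Y'_b|$. For such an inequality, take fresh binary predicates $G_{ab}$ and state the following. Each $G_{ab}$ is a partial injection. Each element of $Y_a$ has a $G_{ab}$-successor in $Y'_b$ for some $b$. The ranges of $G_{ab}$ and $G_{a'b}$ are disjoint for $a\ne a'$. Such relations exist exactly when the inequality holds, and we only use inequalities positively.

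Let $\Phi$ be the conjunction of rigidity axioms for the $W_\iota$ and the sentences
\begin{gather}
\Diamond_*S\ \wedge\ \forall x\,(Q(x)\to\atyp P(x)),\label{ax1}\\
\typ S\ \to\ z=1\wedge\mathit{Out},\label{ax2}\\
\neg S\wedge\atyp\top\ \to\ \mathit{Out}\wedge\textstyle\bigvee_{\delta\in D}\mathit{In}_\delta,\label{ax3}\\
\typ\top\ \to\ \neg S\wedge(|W_0|+2=2z)\wedge\textstyle\bigvee_{\delta\in D_{\rm acc}}\mathit{In}_\delta.\label{ax4}
\end{gather}
In a ranked model we may assume that the ranks in use form an initial segment of the ordinals. The \emph{start} of a model of $\Phi$ is the least rank at which $S$ holds. It is positive by~\eqref{ax4}. The simulation runs from the start downwards.

\begin{lemma}\label{lem:runmodel}
If there is an accepting run of length $t$, then $\Phi$ has a model with finite domain and $t+1$ ranks.
\end{lemma}

\begin{proof}
Take precisifications $\pi_0,\dots,\pi_t$, where $\pi_k$ has rank $t-k$, and let $S$ hold only at $\pi_0$. For each $\iota$ and $1\le k\le t$, put a new batch of $2^k+\delta_k[\iota]$ elements into $W_\iota$. For these elements, $P$ holds at $\pi_i$ iff $i\le k$, and $Q$ holds at $\pi_i$ iff $i\le k-1$. This satisfies~\eqref{ax1}.

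At $\pi_k$ let $z=2^k$, and for $k<t$ let $c=\delta_1+\dots+\delta_{k+1}$. The domain is large enough for this, and $c[j]\le k+1\le z$. For $k\ge1$, the set $O_\iota$ at $\pi_k$ is batch $k$, which gives $\mathit{In}_{\delta_k}$. For $k<t$, the set $V_\iota$ at $\pi_k$ consists of batches $1,\dots,k+1$. It has $2^{k+2}-2+c[\iota]$ elements, which gives $\mathit{Out}$. Finally, $|W_0|+2=2^{t+1}$. \qed
\end{proof}

Now take any ranked model of $\Phi$. Write its start as $\mu+t$, where $t$ is finite and $\mu$ is $0$ or a limit ordinal. For $0\le k\le t$, choose a precisification $\pi_k$ of rank $\mu+(t-k)$, with $\pi_0\Vdash S$. Let $z_k$ and $c_k$ be the values of $z$ and $c$ at $\pi_k$. For $k\ge1$, let $\delta_k$ be a move supplied by \eqref{ax3} or~\eqref{ax4}. Every $\pi_k$ of positive rank satisfies $\mathit{Out}$.

\begin{lemma}\label{lem:budget}
All $z_k$ are finite, and so are $c_k$ and the sets $V_\iota$ at every $\pi_k$ of positive rank. For $1\le k\le t$ and all $\iota$,
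\begin{equation}\label{eq:budget}
\sum_{i=1}^k\bigl(z_i+\delta_i[\iota]\bigr)\ \le\ 4z_{k-1}-2+c_{k-1}[\iota].
\end{equation}
\end{lemma}

\begin{proof}
An element $u$ in $O_\iota$ at $\pi_i$ has $r_P(u)=\rho(\pi_i)$. So these sets are disjoint for distinct $i$. If $1\le i\le k$, then \eqref{ax1} gives $r_Q(u)>r_P(u)\ge\rho(\pi_k)$. Hence $r_Q(u)\ge\rho(\pi_{k-1})$, and $u$ is in $V_\iota$ at $\pi_{k-1}$. This proves~\eqref{eq:budget}. Finiteness follows by induction from $z_0=1$, the case $\iota=0$, and $\mathit{Out}$. \qed
\end{proof}

\begin{lemma}\label{lem:modelrun}
If $\Phi$ has a ranked model with finite start, then there is an accepting run.
\end{lemma}

\begin{proof}
Here $\mu=0$ and $t\ge1$. Put $\varepsilon_k=2+z_1+\dots+z_k-2z_k$, so that $\varepsilon_0=0$. For $k<t$, inequality~\eqref{eq:budget} for $k+1$ and $\iota=0$ gives
\[\varepsilon_k\ \le\ 2z_k-z_{k+1}\ =\ \varepsilon_{k+1}-\varepsilon_k .\]
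So the $\varepsilon_k$ are non-negative and non-decreasing. At $\pi_{t-1}$, the set $V_0\subseteq W_0$ has $4z_{t-1}-2$ elements. By~\eqref{ax4}, therefore, $z_t\ge2z_{t-1}$. The displayed line for $k=t-1$ now forces $\varepsilon_{t-1}=\varepsilon_t=0$. Hence all $\varepsilon_k$ vanish, and $z_k=2^k$.

Thus \eqref{eq:budget} is an equality for $\iota=0$. Subtracting it from the other instances gives $\sum_{i\le k}\delta_i[\iota]\le c_{k-1}[\iota]$. This holds for both $\iota=j$ and $\iota=-j$, so $\delta_1+\dots+\delta_k=c_{k-1}\in\mathit{Conf}$. Finally, $\delta_t\in D_{\rm acc}$ by~\eqref{ax4}. \qed
\end{proof}

\noindent\textbf{Undecidability Proofs:}

\begin{proof}[of Theorem~\ref{thm:finite}]
By \eqref{ax3} and~\eqref{ax4}, every rank below the start equals $r_P(u)$ for some $u$. So a model with finite domain has finite start. By Lemmas \ref{lem:runmodel} and~\ref{lem:modelrun}, each of the stated problems has a positive answer for $\Phi$ iff the machine has an accepting run. \qed
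\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}(2)]
Write $\lambda=\omega q+q'$ with $q\ge1$ and $q,q'$ finite. We force ranks of order type at least $\lambda$ above the start. Let $A_0(x)$ stand for $S$, and take fresh unary predicates $A_1,\dots,A_{q+q'}$. Obtain $\Phi_\lambda$ by adding to $\Phi$ the sentences
\begin{align*}
&\Diamond_*\exists xA_i(x)&&(1\le i\le q+q'),\\
&\exists xA_i(x)\to\forall x\,(\Diamond_*A_{i-1}(x)\to\atyp A_{i-1}(x))&&(1\le i\le q+q'),\\
&\forall x\,\bigl(A_i(x)\to\Diamond_*(\atyp A_i(x)\wedge\exists y\,\typ A_i(y))\bigr)&&(1\le i\le q).
\end{align*}

In a $\lambda$-ranked model, let $L_i$ be the set of ordinals of the form $r_{A_i}(u)$. Then $L_0$ consists of the start. The three lines imply that $L_i$ is non-empty, that it lies entirely above $L_{i-1}$, and that it has no maximum for $1\le i\le q$. So the ranks above the start have order type at least $\lambda$. If the start were infinite, the ranks in use would have order type at least $\omega+\lambda>\lambda$, which is impossible. Lemma~\ref{lem:modelrun} now gives an accepting run.

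Conversely, take the model of Lemma~\ref{lem:runmodel} and add a set $E=\{u_0,u_1,\dots\}$ of new elements, outside all the old predicates. Let $A_1,\dots,A_{q+q'}$ be empty at the old precisifications. Above these, add blocks $1,\dots,q+q'$ of new precisifications, all of distinct ranks. For $i\le q$, block $i$ has order type $\omega$, and $A_i=\{u_0,\dots,u_k\}$ at its $k$-th member. For $i>q$, block $i$ has one member, at which $A_i=E$. Throughout block $i$, put $A_{i'}=E$ for $1\le i'<i$ and $A_{i'}=\emptyset$ for $i'>i$.

At all new precisifications, let $S$ hold, let $P$ and $Q$ be empty, and keep the $W_\iota$. Then \eqref{ax1} holds there and \eqref{ax2}--\eqref{ax4} are vacuous. The old precisifications still satisfy $\Phi$, and the added sentences hold by construction. The order type is $(t+1)+\lambda=\lambda$. \qed
\end{proof}

\noindent\textbf{Ackermann-Hardness Proof:}

\smallskip\noindent
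For $m\ge2$, take unary predicates $H_0,\dots,H_{m-1}$. Obtain $\Phi^m$ by adding to $\Phi$ rigidity axioms for them and the sentences
\begin{gather}
\typ S\vee(\neg S\wedge\atyp\top)\ \to\ \Bigl|\bigl(\textstyle\bigvee_hH_h(x)\bigr)\wedge\neg\atyp Q(x)\Bigr|\le|V_0|,\label{ax6}\\
\neg S\to\bigvee_{h<m}\Bigl(\exists x(H_h(x)\wedge\typ P(x))\wedge\bigwedge_{h\le h'<m}\neg\exists x(H_{h'}(x)\wedge\typ Q(x))\Bigr).\label{ax7}
\end{gather}
Read downwards, \eqref{ax7} says that each step spends a token of some height $h$ and can create only tokens of smaller height. Sentence~\eqref{ax6} keeps the stock of tokens finite.

\begin{lemma}\label{lem:fuel1}
Every ranked model of $\Phi^m$ has finite start.
\end{lemma}

\begin{proof}
Suppose that the start is $\mu+t$ with $\mu$ a limit ordinal. By Lemma~\ref{lem:budget} and \eqref{ax6} at $\pi_t$, only finitely many elements $u$ of the $H_h$ have $r_Q(u)\ge\mu$.

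Give each precisification below the start a \emph{height} $h$ that witnesses~\eqref{ax7}. Let $h$ be the greatest height that occurs at ranks cofinal in $\mu$. Choose $\xi<\mu$ such that no greater height occurs at ranks in the open interval $(\xi,\mu)$. Then no $u\in H_h$ has $r_Q(u)\in(\xi,\mu)$, because a precisification satisfying $\typ Q(u)$ would have height greater than $h$.

On the other hand, infinitely many ranks in $(\xi,\mu)$ have the form $r_P(u)$ with $u\in H_h$. Each such $u$ has $r_Q(u)>r_P(u)>\xi$, and hence $r_Q(u)\ge\mu$. This contradicts the first paragraph. \qed
\end{proof}

\begin{lemma}\label{lem:fuel2}
If there is an accepting run of length $t\le\Ack(m-2)$, then $\Phi^m$ has a model with finitely many ranks.
\end{lemma}

\begin{proof}
Build a finite tree whose nodes are numbered $0,1,\dots$ in preorder. The root has height $m$. A node with number $k$ and height $h>0$ has $k+1$ children of height $h-1$. Let $N_h(k)$ be the first number after the subtree of a node with number $k$ and height $h$. Then $N_0(k)=k+1$ and $N_{h+1}(k)=N_h^{k+1}(k+1)$, so $N_h\ge F_h$ by induction. Since $F_h(2)>h$, the number of nodes is
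\[N_m(0)=N_{m-1}(1)=N_{m-2}(N_{m-2}(2))>F_{m-2}(m-2)\ge t .\]

Extend the model of Lemma~\ref{lem:runmodel} by a new element for each node $k$ with $1\le k\le t$. Put this element into $H_h$, where $h$ is the height of $k$, and into no $W_\iota$. Let $P$ hold of it at $\pi_i$ iff $i\le k$. Let $Q$ hold of it at $\pi_i$ iff $i$ is at most the number of the parent of $k$. Then $\Phi$ still holds.

For $k\ge1$, the element of node $k$ satisfies $\typ P$ at $\pi_k$. The only new elements that satisfy $\typ Q$ there belong to children of $k$. This gives~\eqref{ax7}. The new elements that fail $\atyp Q$ at $\pi_k$ belong to children of the nodes $0,\dots,k$. There are at most $\sum_{i\le k}(i+1)\le2^{k+2}-2$ of them, which gives~\eqref{ax6}. \qed
\end{proof}

\begin{proof}[of the lower bound in Theorem~\ref{thm:main}(3)]
Let $L\in\ACK$. Minsky machines simulate Turing machines with elementary overhead. So from a word $w$ we can compute, primitive recursively, a machine and a number $m\ge2$ with two properties. If $w\in L$, there is an accepting run of length at most $\Ack(m-2)$. If $w\notin L$, there is no accepting run. By Lemmas \ref{lem:modelrun}, \ref{lem:fuel1} and~\ref{lem:fuel2}, $w\in L$ iff $\Phi^m$ has a ranked model. \qed
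\end{proof}

\subsection{Proofs for Section~\ref{sec:frag}}

\begin{proof}[of Theorem~\ref{thm:boxed}]
Remove constants and standpoints as in Section~\ref{sec:sat}. We have
\[\Box_e(\phi\leadsto\psi)\equiv\Box_*(\phi\leadsto(e\to\psi)),\qquad\dnec_e(\phi\leadsto\psi)\equiv\Box_*(\phi\leadsto(\typ e\to\psi)).\]
So we may assume that the only non-classical operators are $\Diamond_*$, the operator $\typ$ applied to closed formulas, and the binary operator $\Box_*(\phi\leadsto\psi)$. Let $\Theta$ consist of $\top$, the arguments of $\Diamond_*$ and $\typ$, and the formulas $\phi$ and $\phi\wedge\neg\psi$ for each subformula $\Box_*(\phi\leadsto\psi)$. Put $N=|\Theta|$.

Given a ranked model, define the sort of $u$ from the values $r_\theta(u)$ for $\theta\in\Theta$. The formula $\Diamond_*\theta$ holds of $u$ iff $r_\theta(u)<\infty$. The formula $\Box_*(\phi\leadsto\psi)$ holds of $u$ iff $r_\phi(u)=\infty$ or $r_\phi(u)<r_{\phi\wedge\neg\psi}(u)$. Both depend only on the sort.

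Form a new structure with a precisification $(\pi,g)$ for each old $\pi$ and each sort-preserving permutation $g$ of the domain. It has rank $\rho(\pi)$ and carries the image of $\gamma(\pi)$ under $g$. We show by induction that a subformula holds at $(\pi,g)$ of the $g$-images of given elements iff it held of those elements at $\pi$. The first-order cases are clear.

If the claim holds for $\theta\in\Theta$, then the new value of $r_\theta(u)$ is the least old value $r_\theta(v)$ over all $v$ with the sort of $u$. Equalities, strict inequalities and the value $\infty$ that hold throughout a sort pass to these minima, because the minima are attained. This settles $\Diamond_*$ and the boxed conditionals. For closed $\theta$ the value $r_\theta$ is unchanged, which settles $\typ\theta$.

In the new model the functions $r_\theta$ are constant on sorts. They therefore take at most $k=N(N+1)^N$ ordinal values. Delete all precisifications of other ranks. By induction on formulas, this changes no $r_\theta(u)$ and no truth value at a remaining precisification. Renumbering the ranks gives a $k$-ranked model. The upper bounds now follow from Lemma~\ref{lem:binary}, and hardness is inherited from $\Ctwo$. \qed
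\end{proof}

\begin{proof}[of Proposition~\ref{prop:partial}]
Let $e_1,\dots,e_k$ be the expressions that index a $\dnec$ or stand to the left of a $\lesssim$. Take fresh nullary predicates $\tilde e_j$. Replace $\dnec_{e_j}\phi$ by $\Box_*(\tilde e_j\to\phi)$, and $e_j\lesssim d$ by $\Box_*(\tilde e_j\to d)$. With further nullary predicates, describe sets of precisifications $\Pi_0=\Pi,\Pi_1,\dots,\Pi_k$, each with its own ranking by $0,\dots,2k$. Assert, for all $i$ and $j$:
\begin{quote}
the members of $\Pi_i\cap\sigma(e_j)$ that have least rank in $\Pi_i$ satisfy $\tilde e_j$, and for $i=j$ they are exactly the precisifications satisfying $\tilde e_j$.
\end{quote}
This takes a classical standpoint sentence of polynomial size.

Given a model of the translation, form the disjoint union of the ranked sets $\Pi_i$, with members of different components incomparable. Every precisification has a copy. The minimal copies in $e_j$ project onto the precisifications satisfying $\tilde e_j$. By induction, a subformula holds at a copy iff its translation holds at the original. So the union is a preferential model.

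Conversely, given a preferential model, interpret $\tilde e_j$ as $\min_\prec\sigma(e_j)$. Rank $\Pi_0$ by height in $\prec$. For $i\ge1$, let $\Pi_i$ be the downward closure of $\min_\prec\sigma(e_i)$. The members of $\min_\prec\sigma(e_i)$ are maximal in $\Pi_i$, and are its only members in $\sigma(e_i)$. Give them a common top rank, and rank the rest of $\Pi_i$ by height.

Each $\Pi_i$ is downward closed and its ranking increases strictly along $\prec$. Hence members of $\Pi_i\cap\sigma(e_j)$ of least rank are $\prec$-minimal in $\sigma(e_j)$, and the assertion holds. At most $k$ ranks of $\Pi_i$ are least for some $e_j$. Keep these, and merge each of the at most $k+1$ intervals of other ranks into one rank. This preserves the assertion and leaves at most $2k+1$ ranks. Hardness is again inherited from $\Ctwo$. \qed
\end{proof}

\end{document}
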